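\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\nm}{\mathsf{n}}
\newcommand{\softmax}{\operatorname{softmax}}
\newcommand{\polar}{\operatorname{polar}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\Wm}{W_{\mathrm{match}}}
\newcommand{\Wout}{W_{\mathrm{out}}}

\title{Frequency Invariance of Muon on Deep Transformers\\ for Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

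\begin{document}
\maketitle

\begin{abstract}
A leading explanation for the success of Muon is that it learns rare tokens as quickly as frequent ones.
We prove an exact form of this statement for softmax Transformers in which all matrices are trained together.
The data come from symbolic next-token tasks, whose symbols are replaced by tokens drawn from a pairwise exchangeable law.
For attention-only Transformers with centered inputs and any number of layers and heads, Muon follows the \emph{same trajectory} for every such law whose co-occurrence graph is connected.
This is exact for a tensor product initialization.
It holds in the limit for wide randomly initialized networks trained with minibatches and Newton--Schulz iterations.
With enough heads and small hidden step sizes, the common trajectory learns every deterministic task whose answer appears in the context.
For a two-layer causal model, we show that joint training forms an induction head for all momentum values and all nonsummable step sizes, and that the head generalizes to unseen token combinations and lengths.
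Gradient flow on the same model and data can drive the training loss to zero while the probability of the correct token on unseen contexts also tends to zero.
\end{abstract}

\section{Introduction}
The choice of optimizer affects both how quickly a Transformer learns and what it learns.
Muon \cite{jordan} is now a serious alternative to Adam in language model training \cite{liu}.
For each weight matrix $W$, it performs the update
\begin{equation}\label{eq:muon}
  M_t=\beta M_{t-1}+(1-\beta)\nabla_W\Loss(\theta_t),\qquad
  W_{t+1}=W_t-\eta_t\polar(M_t),
\end{equation}
where $\polar(M)=UV^\top$ for a compact singular value decomposition $M=U\Sigma V^\top$.

Wu, Yang, Huang and Li \cite{source} analyze this rule for next-token prediction with one softmax attention layer.
They train a merged output matrix on equally weighted tokens, freeze it, and then prove that a merged attention matrix maximizes a spectral margin.
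They leave open joint training, deeper and multihead models, stochastic gradients and finite Newton--Schulz iterations.
A second line of work attributes the advantage of Muon to its treatment of imbalanced data \cite{wang,vasudeva,li,kim}.
Its theorems concern shallow models such as linear associative memories.
In a deep Transformer, tokens interact through every attention layer, and the gradient of each matrix depends on all the others.
This leads to the question studied here:
\begin{center}
\textit{When Muon trains all layers of a Transformer together,\\ how does the learned model depend on the token distribution?}
\end{center}

For symbolic tasks, such as copying, in-context recall and multi-hop lookup, we show that it need not depend on it at all.
The gradient of every matrix has the form $A\otimes\Lambda$, where $\Lambda$ is the Laplacian of the token co-occurrence graph and $A$ does not involve the token distribution.
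The polar factor replaces $\Lambda$ by the identity.
Muon therefore preserves a symmetry between tokens that the training loss does not have.

\paragraph{Contributions.}
\begin{itemize}
\item We prove that the whole Muon trajectory of a deep multihead attention-only Transformer is independent of the token distribution (Theorem~\ref{thm:exact}).
We extend this to random initialization, minibatches and Newton--Schulz iterations (Theorem~\ref{thm:wide}).
We also prove linear convergence on general deterministic tasks when the hidden step sizes are small (Theorem~\ref{thm:all}).

\item For a two-layer causal model with separate key, query, value and output matrices, we compute the matrix iterates in closed form and prove that an induction head emerges (Theorem~\ref{thm:induction}).
This needs neither training phases nor an upper bound on the step sizes.
Polynomially many samples suffice (Corollary~\ref{cor:poly}).

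\item We separate Muon from gradient flow in generalization (Theorem~\ref{thm:gf}).
On one data distribution both fit the training data, but on a family of unseen contexts the probability of the correct token tends to one under Muon and to zero under gradient flow.
\end{itemize}

\section{Preliminaries}
\paragraph{Notations.}
The vocabulary is $[K]=\{1,\ldots,K\}$.
Let $\Hs\subset\R^K$ be the space of vectors with coordinate sum zero.
Token $a$ is represented by $x_a:=e_a-\1/K\in\Hs$.
Linear maps on $\Hs$ are identified with $K\times K$ matrices whose rows and columns sum to zero, and $I$ is the identity on $\Hs$.
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.
We set $\polar(0)=0$.

\paragraph{Next-token prediction.}
We use template tasks in the sense of \cite{boix}.
Fix $2\le m\le K$.
A \emph{task} is a finitely supported distribution on pairs $(\s,y)$, where $\s=(s_1,\ldots,s_L)$ is a string of symbols in $[m]$, called a template, and $y\in[m]$ is its label.
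Independently, an injection $\iota:[m]\to[K]$ is drawn from a \emph{token law} $\mu$.
The resulting sample has context $(\iota(s_1),\ldots,\iota(s_L))$ and next token $\iota(y)$.
Symbols may repeat, lengths may vary, and the label may be random given the template.

\paragraph{Architecture.}
The \emph{deep model} is a causal pre-norm attention-only Transformer of width $d$, with a fixed maximal context length.
On a context $X=(a_1,\ldots,a_L)$, its initial states are
\begin{equation}\label{eq:center}
  h_i=W^{\mathrm e}\tilde x_i,\qquad \tilde x_i:=x_{a_i}-\frac1i\sum_{k\le i}x_{a_k}.
\end{equation}
Let $\nm(h):=h/\sqrt{1+\|h\|^2}$ be the stabilized RMS normalization.
Each layer has its own parameters and performs
\begin{align*}
  \alpha^g_{i\cdot}&=\softmax_{k\le i}\Big(\ip{W^{\mathrm k}\nm(h_k)}{R_{g,i-k}W^{\mathrm q}\nm(h_i)}+b_{g,i-k}\Big),\\
  h_i&\leftarrow h_i+W^{\mathrm o}\sum_gP_gW^{\mathrm v}\sum_{k\le i}\alpha^g_{ik}\nm(h_k).
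\end{align*}
Here $g$ indexes the heads and $b$ is a relative position bias.
The matrices $P_g$ and $R_{g,r}$ are arbitrary and fixed, so they cover head projections and rotary position encodings.
The prediction is $f_\theta(X):=\softmax(W^{\mathrm u}\nm(h_L))$.
The trainable parameter $\theta$ consists of $W^{\mathrm e}:\Hs\to\R^d$, $W^{\mathrm u}:\R^d\to\Hs$, and the four $d\times d$ matrices and the biases of every layer.
The centering in \eqref{eq:center} is not standard.
It amounts to one frozen head with uniform causal attention and value matrix $-I$.

\paragraph{Loss.}
The objective $\Loss(\theta)$ is the expected cross entropy of the next token under the task and $\mu$.

\paragraph{Algorithm.}
\emph{Exact Muon} applies \eqref{eq:muon} to all trainable matrices simultaneously, with $M_{-1}=0$ and $\beta\in[0,1)$.
A bias vector is treated as a matrix with one row.
\emph{Practical Muon} estimates each gradient from $B$ fresh independent samples.
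It replaces $\polar(M)$ by $J$ Newton--Schulz iterations $Y\mapsto(3Y-YY^\top Y)/2$, started at $M/(\|M\|+\varepsilon)$ for a fixed $\varepsilon>0$.

\section{Main Results}
We begin with two assumptions on the token law.
We then treat the deep model, the formation of an induction head, and the comparison with gradient flow.

\begin{assumption}\label{ass:pair}
The probability $\Pi_{aa'}:=\mathbb P\{\iota(s)=a,\ \iota(s')=a'\}$ is the same for all ordered pairs of distinct symbols $s,s'$.
\end{assumption}

Assumption~\ref{ass:pair} holds if a set of $m$ tokens is drawn from any distribution and then shuffled.
It allows Zipf frequencies, topics, and tokens that never appear together.

\begin{assumption}\label{ass:conn}
The graph on $[K]$ that joins $a$ to $a'$ when $\Pi_{aa'}>0$ is connected.
\end{assumption}

Assumption~\ref{ass:conn} can be met with only $\lceil(K-1)/(m-1)\rceil$ token sets, which may have arbitrary positive weights.
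We call $\mu$ \emph{admissible} if both assumptions hold.
The Laplacian $\Lambda:=\operatorname{diag}(\Pi\1)-\Pi$ is then positive definite on $\Hs$ and has trace one.
Its smallest eigenvalue on $\Hs$ is denoted by $\lambda$, so that $\lambda\le1/(K-1)$.

\subsection{Deep Transformers: Invariance of the Trajectory}
Suppose that $\R^d=\R^{d_0}\otimes\Hs$, and call the $d_0$ copies of $\Hs$ \emph{channels}.
The model is in \emph{tensor form} if each of its matrices, trainable or fixed, equals $w\otimes I$ for some matrix $w$.
The factors $w$ and the biases are arbitrary.

\begin{theorem}\label{thm:exact}
Fix a task, a deep model initialized in tensor form, $\beta\in[0,1)$, and arbitrary step sizes, which may differ between matrices.
The iterates $(\theta_t)_{t\ge0}$ of exact Muon are in tensor form and are the same for all admissible token laws.
Each predictor $f_{\theta_t}$ commutes with all permutations of the vocabulary.
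In particular, its loss under any token law, admissible or not, equals its training loss.
\end{theorem}

Thus training on a few overlapping token sets with very unequal weights produces exactly the weights obtained from all injections with equal weights.
Gradient descent lacks this property, since its first update is already a tensor multiple of $\Lambda$.

The next result removes the tensor form.
We call an initialization \emph{standard} if the following conditions hold as $d\to\infty$.
The matrix $W^{\mathrm e}$ has independent $N(0,1/d)$ entries in an orthonormal basis of $\Hs$, while $W^{\mathrm u}=0$ and $b=0$.
The $d\times d$ matrices, including the fixed ones, are independent of $W^{\mathrm e}$, and their spectral norms are bounded by a constant with probability tending to one.
Finally, $d^{-1}\Tr(Q)$ converges in probability to a constant for every product $Q$ of these matrices and their transposes.
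By asymptotic freeness \cite{mingo}, this includes independent $N(0,1/d)$, Haar orthogonal or zero weights, together with bounded fixed matrices whose joint moments converge.

\begin{theorem}\label{thm:wide}
Fix $K$, the task, the numbers of layers and heads, a standard initialization, $\beta$, $\varepsilon$, the step sizes and a horizon $T$.
There is a predictor $f_T^\infty$, commuting with all permutations of the vocabulary, with the following property.
For each $\delta>0$ there is $J_0$ such that, for every admissible $\mu$, every $J\ge\max\{J_0,3\log_2(1/\lambda)\}$ and every context $X$, practical Muon satisfies
\begin{equation*}
  \limsup_{d,B\to\infty}\ \E\,\|f_{\theta_T}(X)-f_T^\infty(X)\|\le\delta .
\end{equation*}
Neither $f_T^\infty$ nor $J_0$ depends on $\mu$.
\end{theorem}

The step sizes do not shrink with the width, so this limit does not linearize the network.

Invariance does not by itself say that the common trajectory solves the task.
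Call a task \emph{deterministic} if it consists of $N$ templates of a common length $L$, no two of which differ only by a renaming of symbols, and each template contains at least two distinct symbols and has a single label that occurs in it.

\begin{theorem}\label{thm:all}
Fix a deterministic task and $\beta\in[0,1)$.
Consider a deep model with at least two layers and at least $L+N$ heads per layer, where $P_g=R_{g,0}$ are the projections onto disjoint groups of at least $L$ channels.
For Lebesgue almost every initialization in tensor form with $W^{\mathrm u}=0$, there are $\eta,\eta',c>0$ with the following property.
Exact Muon with step size $\eta$ for $W^{\mathrm u}$, and step sizes at most $\eta'/(t+1)^2$ for all other parameters, satisfies
\begin{equation*}
  \Loss(\theta_t)\le e^{-ct}\log K
\end{equation*}
for every $t\ge0$ and every admissible $\mu$.
\end{theorem}

The proof of Theorem~\ref{thm:all} uses features that are present at initialization.
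We next study a case in which the attention patterns must be learned.

\subsection{Induction Heads: Exact Joint Training Dynamics}
In the \emph{induction task}, distinct tokens $a_1,\ldots,a_m$ are followed by a query $a_j$, and the next token is $a_{j+1}$ \cite{olsson}.
Here $m\ge4$, $a_i=\iota(i)$, and $j$ has any distribution on $\{2,\ldots,m-1\}$.
The \emph{two-layer model} is
\begin{align*}
  A_{i\cdot}&=\softmax_{k<i}\big(\ip{W_1^{\mathrm k}x_{a_k}}{W_1^{\mathrm q}x_{a_i}}+b_{i-k}\big),&
  z_i&=W_1^{\mathrm o}W_1^{\mathrm v}\sum_{k<i}A_{ik}x_{a_k},\\
  \alpha&=\softmax_{2\le i\le m}\big(\ip{W_2^{\mathrm k}z_i}{W_2^{\mathrm q}x_{a_j}}\big),&
  f_\theta&=\softmax\Big(W_2^{\mathrm o}W_2^{\mathrm v}\sum_{i=2}^m\alpha_ix_{a_i}\Big).
\end{align*}
The eight matrices act on $\Hs$, and $b\in\R^{K-1}$.
The same formulas apply to test contexts of other lengths.
As in the reduced models of \cite{nichani,edelman}, the routing between the layers is fixed: the first layer supplies the keys of the second.
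This model does not use the centering \eqref{eq:center}.

We initialize $W_1^{\mathrm q}$, $W_2^{\mathrm q}$, $W_2^{\mathrm o}$ and $b$ at zero.
Each of the other five matrices starts at $\sigma$ times an arbitrary orthogonal matrix, where $\sigma>0$.
The prediction depends on the matrices through
\begin{equation*}
  \Win:=(W_1^{\mathrm k})^\top W_1^{\mathrm q},\qquad
  \Wm:=(W_2^{\mathrm k}W_1^{\mathrm o}W_1^{\mathrm v})^\top W_2^{\mathrm q},\qquad
  \Wout:=W_2^{\mathrm o}W_2^{\mathrm v}.
\end{equation*}
Muon is applied to the eight factors and to $b$, with common step sizes $\eta_t$.
Write $S_{k,t}:=\sum_{r=k}^{t-1}\eta_r$.

\begin{theorem}\label{thm:induction}
For every admissible $\mu$, every $\sigma>0$, every $\beta\in[0,1)$ and all positive step sizes, exact Muon satisfies the following for all $t\ge2$.

\textbf{\textup{(i) Matrices.}}
$\Win=0$, $\ \Wm=S_{1,t}(\sigma+S_{2,t})^3I$, and $\ \Wout=S_{0,t}(\sigma+S_{1,t})I$.

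\textbf{\textup{(ii) Previous-token head.}}
$b_1-b_r\ge S_{2,t}/(800m)$ for every $r\ge2$.

\textbf{\textup{(iii) Prediction.}}
Take any distinct tokens $a_1,\ldots,a_L$ with $2\le L\le K$, followed by a query $a_j$ with $j<L$.
Then $a_{j+1}$ is the unique most likely next token.
If $S_{2,t}^4\ge400L\log(4L)$, its probability is at least $1-K\exp(-S_{2,t}^2/2)$.
\end{theorem}

With unit step sizes, the error is at most $\delta$ on all these contexts after $O\big((L\log L)^{1/4}+\sqrt{\log(K/\delta)}\big)$ steps.
This includes contexts made of the rarest tokens, of tokens never seen together, and of more than $m$ tokens.

\begin{corollary}\label{cor:poly}
Let $\mu$ be admissible, $\delta\in(0,1/2)$ and $\sigma=\eta_0=\eta_1=1$.
There are $\eta_2>0$, $J=O(\log(1/(\lambda\delta)))$ and $B=(\lambda\delta)^{-O(1)}$ such that the following holds with probability at least $1-\delta$.
After three steps of practical Muon, the correct token has probability at least $1-\delta$ on every context in Theorem~\ref{thm:induction}(iii).
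The implied constants depend only on $\beta$ and $\varepsilon$.
\end{corollary}

\begin{remark}
The direction $I$ of $\Wm$ solves a spectral hard margin problem of the kind used in \cite{source}.
It is the unique map on $\Hs$ of least spectral norm with $(x_a-x_{a'})^\top Wx_a\ge1$ whenever $\Pi_{aa'}>0$.
Indeed, $I$ is feasible, and adding the two constraints of an edge gives $v^\top Wv\ge\|v\|^2$ for $v=x_a-x_{a'}$.
If $W$ has spectral norm at most one, this forces $Wv=v$.
These vectors span $\Hs$ by Assumption~\ref{ass:conn}.
\end{remark}

\subsection{Gradient Flow: Failure on Unseen Contexts}
Let $K=mn$ with $n\ge m$, and split the vocabulary into $m$ classes of size $n$.
Let $\mu$ choose one token uniformly from each class and shuffle the result.
This law is admissible, and all tokens are equally frequent.
Let $P_{\mathrm c}$ be the projection onto the vectors in $\Hs$ that are constant on each class, and let $P_\perp:=I-P_{\mathrm c}$.

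\begin{theorem}\label{thm:gf}
Train the two-layer model on the induction task with this law by gradient flow $\dot\theta=-\nabla\Loss(\theta)$, from the same initialization and with any $\sigma>0$.

\textbf{\textup{(i) Training loss.}}
$\Loss(\theta(t))\to0$.

\textbf{\textup{(ii) Low rank matching.}}
$\Wm=w_{\mathrm c}P_{\mathrm c}+w_\perp P_\perp$, where $w_{\mathrm c}\to\infty$ and $0\le w_\perp\le\sigma^4m^2/4$ at all times.

\textbf{\textup{(iii) Prediction.}}
Let $a_1,\ldots,a_m$ be distinct tokens such that $a_1$ and $a_3$ share a class and no other pair does.
With query $a_3$, the probability of the correct token $a_4$ tends to zero.
\end{theorem}

Gradient flow learns to match classes, which is enough for the training data.
Muon learns to match tokens, and on the same test contexts its probability tends to one whenever $\sum_t\eta_t=\infty$.
The conclusions concern the path of gradient flow, so they do not depend on the speed at which that path is traversed.

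\section{Related Work}
\paragraph{Transformers and induction heads.}
The formation of induction heads has been proved with staged or few-step gradient methods \cite{bietti,nichani,edelman,chen}.
Mu\c{s}at et al.\ \cite{musat1} confine the dynamics to a 19-dimensional subspace for isotropic data, and analyze gradient flow on three of its coordinates.
The order in which output, matching and positional weights start to move in Theorem~\ref{thm:induction} agrees with \cite{bietti,musat1}.
Symmetry reductions are also central to \cite{musat2,sojoudi}.
These reductions use symmetries of the data distribution.
Our token law need not be invariant under any nontrivial permutation of the vocabulary.
Template tasks, identity components in attention weights, and the use of universal random features to learn such tasks appear in \cite{boix}.

\paragraph{Muon.}
The idea that orthogonalization cancels frequencies is due to work on associative memories and imbalanced classification \cite{wang,vasudeva}.
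Li et al.\ \cite{li} follow the trajectory of a linear softmax memory with few frequency groups, and show that the update is close to the identity.
Kim et al.\ \cite{kim} derive capacity scalings for linear memories and study in-context recall with two-layer Transformers experimentally.
Related analyses treat factual learning \cite{facts}, matrix factorization and linear attention \cite{ma,drag}.
A fixed number of stabilized Newton--Schulz iterations can change the limit as $t\to\infty$ \cite{frob}.
Our statements on practical Muon concern finite horizons.

\paragraph{Maximum margin theory.}
Spectral margin results for Muon cover linear classifiers \cite{fan}, smooth homogeneous networks whose direction is assumed to converge \cite{gronich}, and one attention layer with a frozen output matrix \cite{source}.
Factorized attention has been linked to nuclear norm minimization \cite{tarzanagh}.
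The mechanism behind Theorem~\ref{thm:gf}(ii) is the low rank bias of deep matrix factorization \cite{saxe,arora}.

\textit{In comparison,} our results concern several softmax attention layers trained together.
To our knowledge, they give the first exact frequency invariance for such models, the first proof that Muon forms an induction head, and the first separation between Muon and gradient flow in the generalization of that head.

\section{Conclusion and Future Work}
On symbolic tasks, the token law enters the gradient of the deep model through one positive definite factor, which Muon removes.
In the two-layer model, the same cancellation yields a rule that is valid for all tokens, on data where gradient flow learns a rule that fails outside the training support.

Our results do not cover MLP blocks or token laws that depend on the role of a symbol, and they make no claim about Adam.
For the deep model, invariance uses centered inputs and convergence uses small hidden step sizes.
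Convergence with unrestricted step sizes is proved only for the two-layer model.
Extending it to the full residual architecture remains open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of the main results}
The first three subsections treat the deep model, and the last two treat the two-layer model.
Both parts start from the averaging identity in Lemma~\ref{lem:avg}.

\subsection{Invariance: proof of Theorem \ref{thm:exact}}
Define the positive semidefinite matrix
\begin{equation*}
  \Lambda':=\frac1m\E\Big[\Big(\sum_sx_{\iota(s)}\Big)\Big(\sum_sx_{\iota(s)}\Big)^\top\Big].
\end{equation*}

\begin{lemma}\label{lem:avg}
Suppose that Assumption~\ref{ass:pair} holds.
For a deterministic $\Gamma\in\R^{m\times m}$, let $\bar\Gamma:=m^{-1}\sum_{s,s'}\Gamma_{ss'}$.
Then
\begin{equation*}
  \E\sum_{s,s'}\Gamma_{ss'}\,x_{\iota(s)}x_{\iota(s')}^\top=(\Tr\Gamma-\bar\Gamma)\Lambda+\bar\Gamma\Lambda'.
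\end{equation*}
\end{lemma}

\begin{proof}
The matrix $\Pi$ is symmetric, and each $\iota(s)$ has law $\Pi\1$.
Let $D:=\operatorname{diag}(\Pi\1)$.
With $e_a$ in place of $x_a$, the expectation equals
\begin{equation*}
  (\Tr\Gamma)D+(m\bar\Gamma-\Tr\Gamma)\Pi=(\Tr\Gamma-\bar\Gamma)(D-\Pi)+\bar\Gamma\big(D+(m-1)\Pi\big).
\end{equation*}
Multiply on both sides by the projection onto $\Hs$.
This sends $e_a$ to $x_a$, fixes $\Lambda=D-\Pi$, and sends $D+(m-1)\Pi$ to $\Lambda'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $P$ be a permutation matrix of the vocabulary, acting on every channel.
It commutes with the fixed matrices and with $\nm$.
Rename a sample by $P$ and replace every trainable matrix $W$ by $PWP^\top$.
Then all states and logits are multiplied by $P$, while the attention weights and the sample loss are unchanged.

Now let $\theta$ be in tensor form, so that it is fixed by this conjugation.
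It follows that $f_\theta$ commutes with renamings.
Differentiating the identity between the sample losses shows that renaming a sample changes each matrix gradient from $G$ to $PGP^\top$ and leaves the bias gradients unchanged.

Consider the reference injection $\iota(s)=s$, and let $\Hs_0\subset\Hs$ consist of the vectors supported on $[m]$.
Every $\tilde x_i$ lies in $\Hs_0$.
The forward pass only mixes channels and positions and multiplies by scalars.
Hence every channel of every vector in the forward pass lies in $\Hs_0$.

Fix a trainable matrix and average its gradient over the task, at the reference injection.
Let $G$ be the $K\times K$ block for one pair of input and output channels.
By the chain rule, $G$ is a sum of terms $vh^\top$ with $h\in\Hs_0$, so every row of $G$ lies in $\Hs_0$.
Permutations that fix $[m]$ pointwise fix the samples, so all rows outside $[m]$ equal one vector $\nu^\top$.
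Take $\nu=0$ if $K=m$.
The matrix $\Gamma:=G-\1\nu^\top$ is supported on $[m]\times[m]$ and has zero row sums.
Projecting on both sides onto $\Hs$ gives
\begin{equation*}
  G=\sum_{s,s'}\Gamma_{ss'}x_sx_{s'}^\top.
\end{equation*}

Every injection $\iota$ extends to a permutation, so the block for $\iota$ is $\sum_{s,s'}\Gamma_{ss'}x_{\iota(s)}x_{\iota(s')}^\top$.
Since $\bar\Gamma=0$, Lemma~\ref{lem:avg} shows that its expectation is $(\Tr\Gamma)\Lambda$.
Collecting the blocks gives
\begin{equation}\label{eq:kron}
  \nabla_W\Loss(\theta)=A_W(\theta)\otimes\Lambda,
\end{equation}
where $A_W(\theta)$ does not depend on $\mu$.
The bias gradients do not depend on $\mu$ either.

Suppose that $\theta_0,\ldots,\theta_t$ are in tensor form and independent of $\mu$.
Then each matrix momentum equals $\bar A_t\otimes\Lambda$, with $\bar A_t$ independent of $\mu$.
Since $\Lambda$ is positive definite on $\Hs$, we have $\polar(\bar A_t\otimes\Lambda)=\polar(\bar A_t)\otimes I$.
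Thus $\theta_{t+1}$ has both properties, which completes the induction.
Finally, a predictor that commutes with renamings has the same loss for every injection.
\end{proof}

\subsection{Random initialization: proof of Theorem \ref{thm:wide}}
We first compare practical and exact Muon from a common starting point.

\begin{lemma}\label{lem:stab}
Let $\theta_0,\ldots,\theta_T$ be exact Muon iterates, and let $H\ge1$ and $\varsigma>0$.
Suppose that, for every $t<T$, each sample gradient is bounded by $H$ and $H$-Lipschitz on the unit ball around $\theta_t$, and each nonzero singular value of each momentum matrix is at least $\varsigma$.
Suppose also that the step sizes, $\varepsilon$ and $1/\varepsilon$ are at most $H$, and that there are at most $H^2$ scalar parameters.
Then, with probability at least $1-\delta$, the practical iterates $\theta_t'$ started at $\theta_0$ satisfy
\begin{equation*}
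  \|\theta'_T-\theta_T\|\le(2\cdot3^JH^3)^T(\zeta+\omega),\qquad
  \zeta:=H\sqrt{\frac{T}{B\delta}},\qquad
  \omega:=H\exp\Big(-\frac{2^J\varsigma^2}{4H^2}\Big),
\end{equation*}
provided that this bound is at most one.
With full gradients, the bound holds deterministically with $\zeta=0$.
\end{lemma}

\begin{proof}
One Newton--Schulz iteration maps a singular value $x\in[0,1]$ to $x'=x(3-x^2)/2\in[0,1]$, and
\begin{equation*}
  1-x'^2=(1-x^2)^2(1-x^2/4)\le(1-x^2)^2.
\end{equation*}
After $J$ iterations, the distance to one is therefore at most $\exp(-2^Jx^2)$.
Zero singular values remain zero.
The normalized nonzero singular values of the exact momenta are at least $\varsigma/(2H)$.
Hence, at these momenta, the practical update map differs from the polar factor by at most $\omega$ in total.

The normalization $M\mapsto M/(\|M\|+\varepsilon)$ is $\varepsilon^{-1}$-Lipschitz.
Each iteration maps the spectral unit ball to itself and is $3$-Lipschitz there in the Frobenius norm.
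The practical update map is thus $3^JH$-Lipschitz.

By Chebyshev's inequality and a union bound, with probability at least $1-\delta$, the batch gradient at the deterministic point $\theta_t$ is within $\zeta$ of its mean for all $t<T$.
Let $D_t:=\max_{k\le t}\|\theta'_k-\theta_k\|$.
While $D_t\le1$, the two momenta differ by at most $HD_t+\zeta$, so
\begin{equation*}
  D_{t+1}\le D_t+H\big(3^JH(HD_t+\zeta)+\omega\big)\le D_t+3^JH^3(D_t+\zeta+\omega).
\end{equation*}
Thus $D_t+\zeta+\omega$ grows by a factor of at most $2\cdot3^JH^3$ per step, and $D_0=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
As in other analyses of wide networks \cite{yang}, we express training through finitely many inner products.
We then match their limits with a model in tensor form.

\emph{Step 1: reduction to a Gram matrix.}
A \emph{word} is a formal product of the initial and fixed $d\times d$ matrices and their transposes.
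For an integer $\ell$, let $Z$ have columns $QW_0^{\mathrm e}v$, where $Q$ ranges over words of length at most $\ell$ and $v$ over an orthonormal basis of $\Hs$.

We claim that the following holds for some $\ell$ depending only on $T$ and the depth.
Every vector in $\R^d$ computed in a forward or backward pass up to time $T$ has the form $Z\Xi$.
Every matrix momentum and accumulated update has the form $Z\Xi Z^\top$, $Z\Xi$ or $\Xi Z^\top$, according to its shape.
The coefficient arrays $\Xi$, the biases and the logits are continuous functions of $Z^\top Z$ and the $T$ empirical batch distributions, and these functions do not depend on $d$.

The claim follows by induction along the computation.
Applying an initial or fixed matrix, or its transpose, lengthens the words by one.
Applying an accumulated update, taking an inner product or a Frobenius norm, and performing a Newton--Schulz iteration involve only $Z^\top Z$ and create no new words.
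Gradients are sums of outer products of forward and backward vectors.
The remaining operations are softmax, the scalar factor in $\nm$, their derivatives, and division by $\|M\|+\varepsilon$, all of which are continuous.

Let $\tau(Q)$ be the limit of $d^{-1}\Tr Q$.
Condition on the square matrices.
The Gram entry $\ip{QW_0^{\mathrm e}v}{Q'W_0^{\mathrm e}v'}$ then has mean $d^{-1}\Tr(Q^\top Q')\ip{v}{v'}$, and its variance is $O(1/d)$ on the event that the spectral norms are bounded.
It therefore converges in probability to $\tau(Q^\top Q')\ip{v}{v'}$.

\emph{Step 2: a model in tensor form with this Gram matrix.}
Choose deterministic realizations of the square matrices, with $d\to\infty$, whose norms stay bounded and whose normalized traces converge to $\tau$ on words of length at most $2\ell$.
For each realization, equip the span of the words of length at most $\ell$ with the inner product $d^{-1}\Tr(Q^\top Q')$.
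For each square matrix $W$, let $w$ be left multiplication by $W$ followed by orthogonal projection onto this span.
This construction respects transposes.
If $\chi$ denotes the empty word, then $Q(w)\chi=Q$ for every word of length at most $\ell$.

The spans have dimension at most some $d_0$ independent of $d$, and the operators $w$ are bounded.
Embed the spans isometrically in $\R^{d_0}$, extend the operators by zero, and pass to a convergent subsequence.
In the limit,
\begin{equation*}
  \ip{Q(w)\chi}{Q'(w)\chi}=\tau(Q^\top Q').
\end{equation*}
Hence the model with square matrices $w\otimes I$, $W^{\mathrm e}=\chi\otimes I$, $W^{\mathrm u}=0$ and $b=0$ has exactly the limiting Gram matrix.
This model does not depend on $\mu$ or $J$.

\emph{Step 3: removal of the Newton--Schulz error.}
By Step 1 and the law of large numbers, as $d,B\to\infty$ the predictions converge in probability to those of this tensor model trained with full gradients and $J$ iterations.
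They are bounded, so they also converge in mean.

Let $f_T^\infty$ be the predictor obtained from the tensor model by exact Muon.
By Theorem~\ref{thm:exact}, that trajectory is independent of $\mu$, and $f_T^\infty$ commutes with renamings.
There are finitely many possible samples, the matrix momenta are $\bar A_t\otimes\Lambda$, and the bias momenta are independent of $\mu$.
Thus Lemma~\ref{lem:stab} applies with $\zeta=0$ and $\varsigma=c\lambda$, where $H$ and $c>0$ are independent of $\mu$.
If $J\ge3\log_2(1/\lambda)$, then $2^J\lambda^2\ge2^{J/3}$, and the bound in the lemma is at most
\begin{equation*}
  (2\cdot3^JH^3)^TH\exp\big(-c^22^{J/3}/(4H^2)\big).
\end{equation*}
This tends to zero as $J\to\infty$, uniformly in $\mu$.
Continuity of the prediction in $\theta$ completes the proof.
\end{proof}

\subsection{Deterministic tasks: proof of Theorem \ref{thm:all}}
By Theorem~\ref{thm:exact}, we may compute all losses at the reference injection.
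Write $W^{\mathrm u}=u^\top\otimes I$, and let $\psi$ collect the other trainable factors and the biases.
For a template $\s$ and an incorrect token $z$, the correct logit minus the logit of $z$ has the form $\ip{u}{\phi_{\s,z}(\psi)}$.
Here $\phi_{\s,z}$ is real analytic, and $\|\phi_{\s,z}\|\le\sqrt2$ because $\|\nm(h)\|\le1$.

\begin{lemma}\label{lem:sep}
For almost every $\psi$, there are a unit vector $u^\star$ and $\gamma>0$ such that $\ip{u^\star}{\phi_{\s,z}(\psi)}\ge\gamma$ for all $\s,z$.
\end{lemma}

\begin{proof}
Let $\Hs_\s\subset\Hs$ consist of the vectors supported on the symbols of $\s$.
The logits define a linear map from $u\in\R^{d_0}$ to $\bigoplus_\s\Hs_\s$.
If it is onto, we can make the logits of each template equal to $e_y$ minus the uniform probability vector on its symbols.
All margins are then at least $1/2$.
The minors of this map are analytic in $\psi$, so it suffices to find one $\psi$ for which it is onto.
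Surjectivity is an open condition, so we may let some biases tend to $\pm\infty$.

The coefficient vectors that define $\tilde x_2,\ldots,\tilde x_L$ form a basis of the zero-sum vectors in $\R^L$.
Hence each difference $x_{s_i}-x_{s_k}$ is a linear combination of the vectors $\tilde x_1,\ldots,\tilde x_L$, with coefficients independent of $\s$.
These vectors therefore span $\Hs_\s$, and their Gram matrix determines $\s$ up to renaming.

Let $W^{\mathrm e}$ write into one channel.
In the first layer, let head $g<L$ attend to offset $g$ and copy that channel to a new one.
The last position then holds $\nm(\tilde x_1),\ldots,\nm(\tilde x_{L-1}),\tilde x_L$ in $L$ channels.
The length of $\nm(h)$ determines the length of $h$, so the Gram matrices of these channels of $\nm(h_L)$ are distinct for distinct templates.
Choose a linear functional that takes distinct values $\omega_\s$ on them.

The state at position $1$ is always zero.
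In the second layer, let each head $g\le N$ at position $L$ attend only to positions $1$ and $L$.
Choose the key and query matrices so that the two scores are $0$ and $\omega_\s+b_{g,0}$.
Let the head copy the $L$ channels to $L$ new channels, and set $W^{\mathrm o}=0$ in all later layers.
The new channel $(g,i)$ of the final normalized state is
\begin{equation*}
  \Sigma_{g\s}\,c_{\s,i}\,\tilde x_i,\qquad \Sigma_{g\s}:=\big(1+e^{-\omega_\s-b_{g,0}}\big)^{-1},
\end{equation*}
where $c_{\s,i}>0$ does not depend on $g$.

The $N$ functions $x\mapsto(1+e^{-\omega_\s}x)^{-1}$ have distinct poles and are linearly independent on $x>0$.
We can therefore choose the biases so that $\Sigma$ is invertible.
Combining the channels $(g,i)$ over $g$ now produces any multiple of $\tilde x_i$ on one template and zero on the others.
Thus the map is onto.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
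We use the relative momentum estimate of \cite{fan,source}, allowing the features to move.
Take $\gamma$ from Lemma~\ref{lem:sep} at $\psi_0$, and let $\eta\le1/2$ be small.
The features are locally Lipschitz and polar factors are bounded.
We can therefore choose $\eta'$ so that every feature moves by at most $\eta/(2(t+1)^2)$ at step $t$.
Each feature then stays within $\eta$ of its initial value.

Let $p_{\s,z}$ be the predicted probability of $z$, and define at time $t$
\begin{equation*}
  \Err_t:=\E_\s\sum_zp_{\s,z},\qquad G_t:=-\nabla_u\Loss=\E_\s\sum_zp_{\s,z}\phi_{\s,z}(\psi_t),
\end{equation*}
where the sums run over incorrect tokens.
Pairing with $u^\star$ gives $\|G_t\|\ge(\gamma-\eta)\Err_t$.
By \eqref{eq:kron} and $\Tr\Lambda=1$, the update is
\begin{equation*}
  u_{t+1}=u_t+\eta\polar(\widehat G_t),\qquad
  \widehat G_t:=\frac{1-\beta}{1-\beta^{t+1}}\sum_{k=0}^t\beta^kG_{t-k}.
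\end{equation*}
Since $\|u_{t+1}\|\le\eta(t+1)$, the change in a margin is
\begin{equation*}
  \delta_{\s,z}=\ip{u_{t+1}-u_t}{\phi_{\s,z}(\psi_t)}+r_{\s,z},\qquad |r_{\s,z}|\le\eta^2.
\end{equation*}
In particular $|\delta_{\s,z}|\le2\eta$, and each probability changes by a factor in $[e^{-4\eta},e^{4\eta}]$ per step.
Hence
\begin{equation*}
  \|G_{t-k}-G_t\|\le\big(\sqrt2(e^{4\eta k}-1)+2\eta\big)\Err_t.
\end{equation*}
For small $\eta$, summing against the geometric weights gives $\|\widehat G_t-G_t\|\le C\eta\Err_t$, where $C$ depends only on $\beta$.
Consequently,
\begin{equation*}
  \ip{G_t}{\polar(\widehat G_t)}\ge\|G_t\|-2\|\widehat G_t-G_t\|\ge\big(\gamma-(1+2C)\eta\big)\Err_t.
\end{equation*}
The loss of a template changes by
\begin{equation*}
  \log\Big(1+\sum_zp_{\s,z}(e^{-\delta_{\s,z}}-1)\Big)\le\sum_zp_{\s,z}(-\delta_{\s,z}+\delta_{\s,z}^2).
\end{equation*}
Averaging gives $\Loss(\theta_{t+1})\le\Loss(\theta_t)-\eta(\gamma-(6+2C)\eta)\Err_t$.
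For small $\eta$, the decrease is at least $\eta\gamma\Err_t/2$.
Thus $\Loss(\theta_t)\le\Loss(\theta_0)=\log K$, and the loss $\ell_\s$ of each template stays bounded.
On a bounded range, $1-e^{-\ell_\s}\ge c'\ell_\s$ for some $c'>0$.
Therefore $\Err_t\ge c'\Loss(\theta_t)$, and the theorem holds with $c=c'\eta\gamma/2$.
\end{proof}

\subsection{Induction heads: proofs of Theorem \ref{thm:induction} and Corollary \ref{cor:poly}}
\paragraph{Proof overview.}
While the previous position has the largest bias, the correct position receives the largest second-layer attention.
In this region, the negative gradients of the matching and output matrices are positive semidefinite, and the negative bias gradient lies in a convex cone that favors the previous position.
Both properties survive averaging by momentum, and they keep the iterates in the region.

\paragraph{Reduction of the parameters.}
An orthogonal change of basis between two adjacent factors leaves $\Win$, $\Wm$ and $\Wout$ unchanged.
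It commutes with both versions of Muon and with gradient flow.
There are five such intermediate spaces.
Changing their bases one after another, starting from the token side, turns the five nonzero initial matrices into $\sigma I$.
We assume this from now on.

Set $\alpha_1:=0$, and set $A_{ik}:=0$ for $k\ge i$.
We call $\theta$ \emph{reduced}, with coordinates $(u,\tilde u,w,b)$, if $\Win=0$ and the following hold on every training sample.
\begin{itemize}
\item $x_{a_k}^\top\Wm x_{a_j}$ equals $w\1_{\{k=j\}}$ plus a constant.
\item For every $\alpha$, up to a common shift, token $a_i$ has logit $u\alpha_i$, and each token outside the context has logit $\tilde u\alpha_i$ for some position $i$.
The number of tokens attached to each position is the same in all samples.
\end{itemize}
The sample loss $\ell$, as a function of the attention scores of either layer, then depends on $j$ but not on $\iota$.
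The second-layer scores are $s_i=wA_{ij}$, up to a shift.

Write $\star:=j+1$ for the correct position, and define
\begin{equation*}
  Z_i:=\sum_{r<i}e^{b_r},\qquad \rho_i:=A_{i,i-1}=\frac{e^{b_1}}{Z_i},\qquad
  \gamma(b):=\min_{2\le r<m}(b_1-b_r).
\end{equation*}
For an incorrect token $z$, let $p_z$ be its probability.
Its margin is $\Delta_z=u\alpha_\star-\kappa_z\alpha_{i_z}$, where $\kappa_z\in\{u,\tilde u\}$ and $i_z$ is a position.
Below, sums over $z$ run over incorrect tokens, and sums over $k\ne\star$ run over $\{2,\ldots,m\}\setminus\{\star\}$.

\begin{lemma}\label{lem:mono}
Let $\theta$ be reduced, with $u,w\ge0$, $-u/(m-1)\le\tilde u\le u$ and $\gamma(b)\ge0$.
\begin{enumerate}
\item[\textup{(i)}] For $k\ne\star$, we have $A_{kj}<\rho_\star$ and $A_{kj}\le e^{-\gamma(b)}\rho_\star$.
Moreover, $\rho_i\ge1/(i-1)$ and $\alpha_\star=\max_i\alpha_i\ge1/(m-1)$.
\item[\textup{(ii)}] For $k\ne\star$,
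\begin{equation}\label{eq:ck}
  c_k:=\frac{\partial\ell}{\partial s_k}=\alpha_k\sum_zp_z\big(\Delta_z+\kappa_z\1_{\{k=i_z\}}\big).
\end{equation}
Every summand is nonnegative, and $c_k\ge u\alpha_kp_{a_k}$.
\item[\textup{(iii)}] We have $\nabla_{\Win}\Loss=0$, $-\nabla_{\Wm}\Loss=F\Lambda$ and $-\nabla_b\Loss=\xi$, where
\begin{equation*}
  F:=\E_j\sum_{k\ne\star}c_k(\rho_\star-A_{kj}),\qquad
  \xi:=w\,\E_j\sum_{k\ne\star}c_k\nabla_b(\rho_\star-A_{kj}).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $k<\star$ we have $A_{kj}=0$.
For $k>\star$ we have $A_{kj}=e^{b_{k-j}}/Z_k$, with $k-j\ge2$ and $Z_k>Z_\star$.
The remaining claims follow because $b_1$ is the largest bias in use and $w\ge0$.

(ii) Differentiating $\ell=\log(1+\sum_ze^{-\Delta_z})$ with $\partial\alpha_i/\partial s_k=\alpha_i(\1_{\{k=i\}}-\alpha_k)$ gives \eqref{eq:ck}.
If $\kappa_z\ge0$, then $\Delta_z\ge0$ by (i).
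If $\kappa_z<0$, then $\Delta_z\ge u\alpha_\star\ge u/(m-1)\ge|\kappa_z|$.
The term $z=a_k$ gives the lower bound.

(iii) The sample gradient in $\Wm$ is $\sum_{i,k}(\partial\ell/\partial s_i)A_{ik}x_{a_k}x_{a_j}^\top$.
Its coefficients do not depend on $\iota$, and they sum to $\sum_i\partial\ell/\partial s_i=0$.
Their trace is
\begin{equation*}
  \sum_i\frac{\partial\ell}{\partial s_i}A_{ij}=-\sum_{k\ne\star}c_k(\rho_\star-A_{kj}).
\end{equation*}
Lemma~\ref{lem:avg} gives the formula for $\nabla_{\Wm}\Loss$.
The sample gradient in $\Win$ is a combination of the matrices $x_{a_k}x_{a_i}^\top$ with $k<i$.
Its coefficients are the derivatives in the first-layer scores, so they do not depend on $\iota$ and sum to zero.
Their trace is also zero, so Lemma~\ref{lem:avg} gives $\nabla_{\Win}\Loss=0$.
The formula for $\xi$ follows from the chain rule and $\partial\ell/\partial s_\star=-\sum_{k\ne\star}c_k$.
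\end{proof}

Offsets $r\ge m$ never occur in training, so their biases remain zero.
For $c>0$, define the convex cone
\begin{equation*}
  \mathcal K(c):=\{v\in\R^{m-1}:v_1-v_r\ge c\|v\|\text{ for }2\le r<m\}.
\end{equation*}

\begin{lemma}\label{lem:cone}
Suppose that $\gamma(b)\ge0$, $2\le j<m$ and $k\ne\star$.
The vector $v:=\nabla_b(\rho_\star-A_{kj})$ satisfies $\sum_rv_r=0$, $v_1>0$, and
\begin{equation}\label{eq:v}
  -2e^{b_r-b_1}\le v_r<e^{b_r-b_1}v_1\qquad(2\le r<m).
\end{equation}
If $b_1-b_2\le2$, then $v\in\mathcal K(1/180)$.
If $\gamma(b)\ge1/180$, then $v\in\mathcal K(1/(362m))$.
\end{lemma}

\begin{proof}
Shift invariance of softmax gives $\sum_rv_r=0$.
Direct differentiation gives
\begin{align*}
  v_1&=\rho_\star(1-\rho_\star)+\rho_kA_{kj},\\
  v_r&=e^{b_r-b_1}\big(\rho_kA_{kj}\1_{\{r<k\}}-\rho_\star^2\1_{\{r<\star\}}-\rho_k\1_{\{r=k-j\}}\big)\qquad(r\ge2).
\end{align*}
Since $j\ge2$, we have $\rho_\star<1$.
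This proves $v_1>0$ and \eqref{eq:v}.

Suppose that $b_1-b_2\le2$.
Then $1-\rho_\star\ge e^{b_2-b_1}\rho_\star\ge\rho_\star/8$, and so $1-\rho_\star\ge1/9$.
Since $A_{kj}=0$ unless $k>\star$, we have $\rho_kA_{kj}\le\rho_\star^2\le8\rho_\star(1-\rho_\star)$.
Hence $v_r\le\rho_kA_{kj}\le8v_1/9$.
The positive coordinates with $r\ge2$ sum to at most $A_{kj}\le\rho_\star\le9v_1$.
Since all coordinates sum to zero, $\|v\|\le\|v\|_1\le20v_1$.
Thus $v_1-v_r\ge\|v\|/180$.

Suppose instead that $\gamma(b)\ge1/180$.
Then \eqref{eq:v} gives $v_1-v_r\ge(1-e^{-1/180})v_1\ge v_1/181$, and also $\|v\|_1\le2mv_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:induction}]
We prove by induction that all eight matrices are nonnegative multiples of $I$, that $W_1^{\mathrm q}=0$, and that $\gamma(b)\ge0$.
Such a parameter is reduced, with $\Wout=uI$, $\Wm=wI$ and $\tilde u=0$, so Lemma~\ref{lem:mono} applies.

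(i) We first compute the output gradient.
Let $p$ be the full probability vector.
Every token outside the context has probability $p_{a_1}$.
Set $\pi_i:=p_{a_i}-p_{a_1}\ge0$, so that $\sum_i\pi_i=1-Kp_{a_1}$.
Since $e_{a_\star}-p\in\Hs$, the negative sample gradient in $\Wout$ is
\begin{equation*}
  (e_{a_\star}-p)\Big(\sum_k\alpha_kx_{a_k}\Big)^\top=\sum_{i,k}\Gamma_{ik}x_{a_i}x_{a_k}^\top,\qquad
  \Gamma_{ik}:=(\1_{\{i=\star\}}-\pi_i)\alpha_k.
\end{equation*}
Here $\bar\Gamma=Kp_{a_1}/m>0$.
Because $\alpha_\star$ is the largest weight,
\begin{equation}\label{eq:out}
  \Tr\Gamma-\bar\Gamma=\sum_i(\1_{\{i=\star\}}-\pi_i)\Big(\alpha_i-\frac1m\Big)
  \ge Kp_{a_1}\Big(\alpha_\star-\frac1m\Big)\ge\frac{Kp_{a_1}}{m^2}.
\end{equation}
By Lemma~\ref{lem:avg}, $-\nabla_{\Wout}\Loss$ is positive definite.
By Lemma~\ref{lem:mono}, $-\nabla_{\Wm}\Loss$ is positive definite if $u>0$, and it vanishes if $u=0$.

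The gradient of a factor is the gradient of its product, multiplied by the scalars of the other factors.
Each negative momentum is therefore zero or positive definite, and its polar factor is $0$ or $I$.
The matrices $W_1^{\mathrm k}$ and $W_1^{\mathrm q}$ never move.
The gradient of $W_2^{\mathrm o}$ is nonzero from step $0$ on.
Those of $W_2^{\mathrm v}$ and $W_2^{\mathrm q}$ are nonzero from step $1$ on, and those of the other three matrices from step $2$ on.
Hence
\begin{equation*}
  W_2^{\mathrm o}=S_{0,t}I,\quad W_2^{\mathrm v}=(\sigma+S_{1,t})I,\quad W_2^{\mathrm q}=S_{1,t}I,\quad
  W_2^{\mathrm k}=W_1^{\mathrm o}=W_1^{\mathrm v}=(\sigma+S_{2,t})I.
\end{equation*}

(ii) The vector $\xi$ vanishes at steps $0$ and $1$.
Afterwards, it is a positive combination of the vectors in Lemma~\ref{lem:cone}.
If all these vectors up to step $t\ge2$ lie in $\mathcal K(c)$, then so does the negative momentum, which is nonzero.
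The normalized update then increases $\gamma(b)$ by at least $c\eta_t$.

While $S_{2,t}\le1$, we have $\|b\|\le1$, so this applies with $c=1/180$.
At the first time with $S_{2,t}>1$, we thus have $\gamma(b)\ge S_{2,t}/180>1/180$.
From then on it applies with $c=1/(362m)$.
This closes the induction and gives
\begin{equation*}
  \gamma(b)\ge\max\Big\{\frac{S_{2,t}}{362m},\ \frac{\min\{S_{2,t},1\}}{180}\Big\}.
\end{equation*}
Since $\sum_{r<m}b_r=0$, we have $b_1\ge\gamma(b)(m-2)/(m-1)\ge\gamma(b)/2$.
Therefore $b_1-b_r\ge\gamma(b)/2$ for all $r\ge2$, including the untrained offsets.
This proves (ii).

(iii) The argument for Lemma~\ref{lem:mono}(i) now applies at every length and gives $A_{kj}<\rho_\star$ for $k\ne\star$.
Since $u,w>0$, the correct token has the strictly largest logit.

Let $S:=S_{2,t}$ satisfy $S^4\ge400L\log(4L)$.
Then $S\ge1$, so all bias gaps are at least $1/360$ and $\rho_\star-A_{kj}\ge1/(361L)$.
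Since $w\ge S^4$,
\begin{equation*}
  1-\alpha_\star\le Le^{-w/(361L)}\le1/4.
\end{equation*}
Every margin is then at least $u(2\alpha_\star-1)\ge S^2/2$.
Summing over the incorrect tokens proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Take $\eta_2:=(400K\log(4K))^{1/4}+\sqrt{2\log(2K/\delta)}$.
By Theorem~\ref{thm:induction}, the exact iterate $\theta_3$ has error at most $\delta/2$ on all the stated contexts.

At the exact iterates $\theta_0,\theta_1,\theta_2$ we have $b=0$, $u\le4$ and $w\le1$, and every nonzero scalar factor lies in $[1,2]$.
Thus all output probabilities are at least $e^{-4}/K$, and $\alpha_k\ge e^{-1}/m$ for $k\ge2$.
Also $\rho_\star-A_{kj}\ge1/m^2$, and $v_1\ge1/(2m)$ in Lemma~\ref{lem:cone}.
Lemma~\ref{lem:mono} and \eqref{eq:out} now show that the nonzero singular values of all gradients are at least $c\lambda/K^4$, for an absolute constant $c>0$.
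The matrix gradients are negative semidefinite and $\xi_1\ge0$, so there is no cancellation in the momenta.
We may therefore take $\varsigma=c(1-\beta)\lambda/K^4$.

The model is a composition of a fixed number of multilinear maps and softmax functions, in dimensions polynomial in $K$.
On the unit balls around $\theta_0,\ldots,\theta_3$, the first two derivatives of the sample losses and predictions are therefore bounded by a polynomial in $K$ and $\eta_2$.
Since $K\le1+1/\lambda$, Lemma~\ref{lem:stab} applies with $T=3$ and with $H$ and $1/\varsigma$ bounded by $(\lambda\delta)^{-O(1)}$.
First choose $J=O(\log(1/(\lambda\delta)))$ and then $B=(\lambda\delta)^{-O(1)}$, so that the terms containing $\omega$ and $\zeta$ each change the predictions by at most $\delta/4$.
\end{proof}

\subsection{Gradient flow: proof of Theorem \ref{thm:gf}}
\begin{proof}
\emph{Scalar equations.}
The flow exists for all time, since $\|\theta(t)-\theta(0)\|^2\le t\Loss(\theta(0))$.
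The permutations that preserve the partition into classes also preserve $\mu$.
By uniqueness of the flow, all eight matrices commute with these permutations.
Each is therefore a combination of $P_{\mathrm c}$ and $P_\perp$.
Write $\Wm=w_{\mathrm c}P_{\mathrm c}+w_\perp P_\perp$ and $\Wout=u_{\mathrm c}P_{\mathrm c}+u_\perp P_\perp$.
If $a\sim a'$ denotes membership in the same class, then
\begin{equation}\label{eq:class}
  x_a^\top\Wm x_{a'}=w_\perp\1_{\{a=a'\}}+\tilde w\1_{\{a\sim a'\}}-\frac{w_{\mathrm c}}K,\qquad
  \tilde w:=\frac{w_{\mathrm c}-w_\perp}n.
\end{equation}
The same formula holds for $\Wout$, with $\tilde u:=(u_{\mathrm c}-u_\perp)/n$.
A training context contains one token from each class.
When $W_1^{\mathrm q}=0$, the parameter is thus reduced, with $w=w_\perp+\tilde w$ and $u=u_\perp+\tilde u$.

Consider the closed convex cone of these parameters defined by $W_1^{\mathrm q}=0$, $\gamma(b)\ge0$, and nonnegativity of the eigenvalues of all factors.
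On this cone, $u,w\ge0$ and
\begin{equation*}
  -\frac u{m-1}\le-\frac u{n-1}\le-\frac{u_\perp}n\le\tilde u\le u,
\end{equation*}
so Lemmas~\ref{lem:mono} and~\ref{lem:cone} apply.
Each margin is linear in $(u_{\mathrm c},u_\perp)$, with coefficients
\begin{equation}\label{eq:coef}
  \frac{\partial\Delta_z}{\partial u_{\mathrm c}}=\frac{\alpha_\star-\alpha_{i_z}}n,\qquad
  \frac{\partial\Delta_z}{\partial u_\perp}=
  \begin{cases}
    (1-\frac1n)(\alpha_\star-\alpha_{i_z}),&z\text{ in the context},\\
    (1-\frac1n)\alpha_\star+\frac1n\alpha_{i_z},&\text{otherwise}.
  \end{cases}
\end{equation}
These coefficients lie in $[0,1]$.
Let $\Err:=\E_j\sum_zp_z$.
For $\bullet\in\{\mathrm c,\perp\}$, the eigenvalue $G_\bullet:=-(\partial\Loss/\partial u_\bullet)/\operatorname{rank}P_\bullet$ of $-\nabla_{\Wout}\Loss$ then lies in $[0,\Err]$.
Also $F\ge0$ and $\xi_1\ge\xi_r$.
The vector field therefore maps the cone into itself.
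Its Euler approximations, and hence the flow, remain in the cone.

For this law, $\Pi\1=\1/K$ and $\Pi_{aa'}=\1_{\{a\not\sim a'\}}/(K(K-n))$.
The eigenvalues of $\Lambda$ on the two subspaces are $\lambda_\perp=1/K$ and $\lambda_{\mathrm c}=m/((m-1)K)$.

On each subspace, the two output eigenvalues start at $0$ and $\sigma$, and the derivative of each is $G_\bullet$ times the other.
Hence
\begin{equation}\label{eq:u}
  u_\bullet(t)=\frac{\sigma^2}2\sinh\Big(2\int_0^tG_\bullet\Big).
\end{equation}
The eigenvalues of $W_2^{\mathrm k}$, $W_1^{\mathrm o}$ and $W_1^{\mathrm v}$ start at $\sigma$ and obey symmetric equations, so they share a value $k_\bullet$.
With $q_\bullet$ the eigenvalue of $W_2^{\mathrm q}$, we have
\begin{equation*}
  \dot k_\bullet=\lambda_\bullet Fk_\bullet^2q_\bullet,\qquad \dot q_\bullet=\lambda_\bullet Fk_\bullet^3.
\end{equation*}
It follows that $k_\bullet^2-q_\bullet^2=\sigma^2$, and that $y_\bullet:=q_\bullet/k_\bullet$ satisfies
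\begin{equation}\label{eq:y}
  y_\bullet(t)=\sigma^2\lambda_\bullet\int_0^tF<1,\qquad
  w_\bullet=k_\bullet^4y_\bullet=\frac{\sigma^4y_\bullet}{(1-y_\bullet^2)^2}.
\end{equation}
In particular, $\int_0^\infty F<\infty$, $w$ is nondecreasing, and $w_\perp\le w\le w_{\mathrm c}$.

\emph{Uniform gaps.}
By \eqref{eq:coef}, $G_\perp>0$.
Hence $u_\perp$, $F$ and $w$ are positive for $t>0$.
By \eqref{eq:v}, for $t>0$ and $2\le r<m$,
\begin{equation*}
  \frac d{dt}\big(e^{-b_r}-e^{-b_1}\big)=e^{-b_1}\xi_1-e^{-b_r}\xi_r>0.
\end{equation*}
From now on $t\ge1$, and $c,C$ denote positive constants independent of $t$ that may change from line to line.
We have $e^{-b_r}-e^{-b_1}\ge c$.
Since $b_1$ is nondecreasing from zero, this gives
\begin{equation}\label{eq:gaps}
  b_r\le C\quad(r\ge2),\qquad \gamma(b)\ge c.
\end{equation}
Lemma~\ref{lem:mono}(i) and $w\ge c$ now imply $\rho_\star-A_{kj}\ge c$ for $k\ne\star$, and $\alpha_\star-\alpha_i\ge c$ for $i\ne\star$.
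Consequently,
\begin{equation}\label{eq:lower}
  F\ge c\,\E_j\sum_{k\ne\star}c_k,\qquad G_\perp\ge c\,\Err,\qquad \Delta_z\ge c\,u_\perp.
\end{equation}

(i) If $\int_0^\infty\Err<\infty$, then \eqref{eq:u} bounds all logits.
This gives $\Err\ge c$, a contradiction.
Thus $\int_0^\infty\Err=\infty$.
By \eqref{eq:u} and \eqref{eq:lower}, $u_\perp$ and all margins tend to infinity, so the loss tends to zero.

(ii) By \eqref{eq:y}, $y_\perp=(1-1/m)y_{\mathrm c}<1-1/m$.
Using $y/(1+y)^2\le1/4$, we obtain $w_\perp\le\sigma^4m^2/4$.

Suppose that the nondecreasing function $w_{\mathrm c}$ is bounded.
Then $\alpha_k\ge c$ for all $k\ge2$.
Since $m\ge4$, for each $z$ there is a position $k\ge2$ different from both $\star$ and $i_z$.
Keeping these terms in \eqref{eq:ck} and using \eqref{eq:lower} gives
\begin{equation*}
  F\ge c\,\E_j\sum_zp_z\Delta_z\ge c\,\Err.
\end{equation*}
This contradicts $\int_0^\infty F<\infty$.
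Hence $w_{\mathrm c}\to\infty$.

(iii) We first show that the class score grows faster than the first layer sharpens:
\begin{equation}\label{eq:race}
  w_{\mathrm c}\,e^{b_2-b_1}\longrightarrow\infty.
\end{equation}
Let $\varphi:=k_{\mathrm c}^2$.
Then $\varphi\to\infty$, $w_{\mathrm c}/\varphi^2=y_{\mathrm c}\to1$, and $\dot\varphi=2\lambda_{\mathrm c}Fw_{\mathrm c}$.
By \eqref{eq:lower} and $w\le w_{\mathrm c}$, we have $w\,\E_j\sum_{k\ne\star}c_k\le C\dot\varphi$.
The lower bound in \eqref{eq:v} therefore gives $-\xi_r\le Ce^{b_r-b_1}\dot\varphi$ for $2\le r<m$.
Together with $\xi_1=-\sum_{r\ge2}\xi_r$ and \eqref{eq:gaps}, this yields
\begin{equation*}
  \frac d{dt}e^{b_1}\le C\dot\varphi,\qquad \frac d{dt}e^{-b_2}\le Ce^{-b_1}\dot\varphi.
\end{equation*}
If $b_1\to\infty$, then $e^{b_1}=O(\varphi)$ and $e^{-b_2}=o(\varphi)$, which proves \eqref{eq:race}.
Otherwise $b_1$ is bounded.
Since $b_r\le b_1$ and $\sum_rb_r=0$, all biases are then bounded, and \eqref{eq:race} holds again.

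On the test context, \eqref{eq:class} gives, up to a shift,
\begin{equation*}
  s_i=w_\perp A_{i3}+\tilde w(A_{i1}+A_{i3}).
\end{equation*}
In particular $s_2=\tilde w$, and $s_2-s_i\ge\tilde w(1-A_{i1}-A_{i3})-w_\perp$ for $i\ge3$.
For $i=4$, the factor in parentheses is $A_{42}\ge e^{b_2-b_1}/3$.
For every other $i\ge3$, it is at least $\rho_i\ge1/m$.
Since $w_\perp$ is bounded and $n\tilde w/w_{\mathrm c}\to1$, \eqref{eq:race} implies $\alpha_2\to1$.

Each of $a_2$ and $a_4$ is the only token of its class in the context.
Their logits therefore differ by $u(\alpha_2-\alpha_4)$, which tends to infinity.
The probability of $a_4$ is at most $e^{-u(\alpha_2-\alpha_4)}$ and tends to zero.
\end{proof}

\end{document}
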